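\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vt}{\vartheta}

\title{Globally Convergent Estimation of ODE Survival Models\\ via Discounted Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that survival models defined by an ordinary differential equation (ODE) for the cumulative hazard can be fitted by local search from an arbitrary starting value. Existing theory for these models concerns the global maximizer of a nonconcave likelihood, and we show that the customary Cox starting value can lie in the basin of an inconsistent local maximum. We prove that discounting the likelihood exponentially in follow-up time removes the difficulty. For every convex class of bounded, smooth log vector fields, all stationary points of the discounted likelihood satisfy a finite-sample oracle inequality. The covariate process is arbitrary, and the model may be unidentifiable or misspecified. A second ascent without the discount gives a polynomial-time estimator that is rate optimal up to a logarithm and, under the usual type of conditions, semi-parametrically efficient. The oracle inequality has a factor exponential in the Lipschitz constant $L$ of the ODE, whereas the global maximizer needs only a linear factor. We prove that the exponential factor is unavoidable in polynomial time if learning parity with noise is hard, which places the computational threshold at $L\asymp\log n$.
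\end{abstract}

\section{Introduction}\label{s:intro}

Regression analysis of censored event times is dominated by the Cox model. One reason is computational: its partial likelihood is concave, so the estimator studied in theory is the one returned by software. More flexible models, such as the accelerated failure time (AFT) model and transformation models with an unknown error distribution, have nonconcave likelihoods.

\citet{tang2023} brought these models into one framework. For a covariate process $X(\cdot)$, the cumulative hazard solves
\begin{equation}\label{ode}
\Lambda'(t)=f\{t,\Lambda(t),X(t)\},\qquad \Lambda(0)=0 .
\end{equation}
Their principal example is the class
\begin{equation}\label{class}
\log f(t,u,x,z)=x^T\beta+\gamma(t)+z^T\boldsymbol\eta(t)+g(u),
\end{equation}
where $\gamma$, $\boldsymbol\eta$ and $g$ are unknown functions. They proposed one gradient algorithm for the whole class and established the efficiency of the sieve maximum likelihood estimator (MLE). As they point out, the algorithm may stop at a local optimum, while their theorems describe the global one. The promise of the framework, a single procedure that is both computable and statistically optimal, thus rests on an open question. Can an estimator as accurate as the global MLE be computed for a general ODE model?

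In this paper, we answer this question. Our method multiplies the contribution of time $t$ to the log-likelihood by $e^{-\kappa t}$. The main findings are as follows.
\begin{itemize}
\item Firstly, the discounted likelihood has no spurious stationary points. Let $\log f$ range over any bounded, smooth, convex class of dimension $p$, and let $L$ bound its derivative in the cumulative hazard. Once $\kappa$ exceeds an explicit multiple of $L$, every stationary point estimates the hazard with squared error of order $p\log n/n$ plus the approximation error (Theorem~\ref{thm:main}). There is no condition on the covariate distribution, on the amount of censoring, or on identifiability. Without the discount this is false, even for the AFT model (Proposition~\ref{prop:trap}).
\item Secondly, no asymptotic efficiency is lost. A further ascent on the ordinary likelihood preserves the rate and attains the semi-parametric efficiency bound (Theorem~\ref{thm:eff}). Both stages run in polynomial time. The result covers the class (\ref{class}) and allows time-dependent covariates.
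\item Finally, the range of the method is essentially the best possible. Its error bound contains a factor $e^{O(L)}$. Under a standard hardness assumption, every polynomial-time estimator must pay $e^{L/2}$ in some ODE models in which the global MLE pays only a logarithm (Theorem~\ref{thm:hard}).
\end{itemize}
We also show that estimation in an arbitrary class of Lipschitz ODE models, convex or not, reduces to ordinary hazard regression (Theorem~\ref{thm:red}).

Section~\ref{s:frame} describes the models and earlier methods, and Section~\ref{s:est} gives the estimation procedure. The theorems are stated in Section~\ref{s:theory} and discussed in Section~\ref{s:disc}. All proofs are in the Supplemental Material.

\section{The ODE Framework}\label{s:frame}

A subject is followed up to a time $Y\in(0,\tau]$, and $\Delta$ indicates whether follow-up ends in an event. Let $N(t)=\Delta 1(Y\le t)$. The covariate process $X(\cdot)$ is predictable, takes values in any measurable space, and is observed on $[0,Y]$. We suppose that $N$ has intensity $1(Y\ge t)\lambda_0(t)$, as it does under independent censoring when the hazard is $\lambda_0$. Thus
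\begin{equation}\label{comp}
P\int y\,dN=P\int y\lambda_0\,dt
\end{equation}
for bounded predictable $y$. Integrals in time without limits are over $[0,Y]$, $P$ denotes expectation, and $\Pn$ is the average over $n$ independent subjects. Put $\Lambda_0(t)=\int_0^t\lambda_0$. Errors are measured in the norm
\[
\|y\|^2=P\int y(t)^2\,dt .
\]
For a function $h(t,u,x)$, we write $h_u$ for its derivative in $u$. For a process $U$, we abbreviate $t\mapsto h\{t,U(t),X(t)\}$ to $h(U)$.

\subsection{Convex classes of log vector fields}\label{ss:class}

We take $\theta=\log f$ as the parameter. Let $\Lambda_\theta$ solve (\ref{ode}), and let $\psi_\theta=\theta(\Lambda_\theta)$ and $\lambda_\theta=e^{\psi_\theta}$. The log-likelihood is
\begin{equation}\label{lik}
l_n(\theta)=\Pn\int(\psi_\theta\,dN-\lambda_\theta\,dt).
\end{equation}
In most models of interest, $\theta$ ranges over a convex set. This is so for (\ref{class}), which includes the time-varying Cox model ($g=0$), the linear transformation model ($\boldsymbol\eta=0$) and the AFT model ($\gamma=0$, $\boldsymbol\eta=0$). It remains so if one adds nonparametric covariate effects, interactions between $x$ and $u$, or an unknown function of $(t,u)$. The likelihood is nevertheless nonconcave, because $\theta$ is evaluated along its own solution $\Lambda_\theta$.

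For (\ref{class}) with bounded covariates, a \emph{spline sieve} will mean the following set. Each unknown function is a spline of fixed degree at least three on equally spaced knots. Fixed bounds are imposed on the entries of $\beta$, on all B-spline coefficients, and on the first and second divided differences of the coefficients of $g$. This set is a polytope on which $\theta$, $\theta_u$ and $\theta_{uu}$ are uniformly bounded. When the bounds and the degree are large enough, a sieve of dimension $p$ approximates functions of H\"older smoothness $s\ge2$ with uniform error $O(p^{-s})$ \citep{deboor2001}.

\subsection{Earlier estimation methods and their limitations}

Some submodels have their own tractable methods. Examples are the partial likelihood when $g=0$, the recursive estimating equations of \citet{chen2002} when the error distribution is known, and the convex Gehan criterion for the AFT model with time-independent covariates \citep{jin2003}. When both $\gamma$ and $g$ are unknown, the partial rank criterion of \citet{khan2007} is discontinuous and nonconcave.

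The sieve theories of \citet{ding2011} and \citet{tang2023} are for a global maximizer. So is the extension to recurrent events by \citet{meng2025}. The last two papers start their algorithms at a Cox estimate and support that choice by simulation. ODE survival models have also been fitted with neural networks \citep{tang2022,wang2026} and by parametric Bayesian methods \citep{christen2025}. We are not aware of a global convergence guarantee for (\ref{class}), or for general models (\ref{ode}).

Outside survival analysis, one can avoid nonconvexity by smoothing measurements of the state and substituting them into the ODE \citep{gugushvili2012}. Here the state is never measured, and each subject supplies at most one event. A smoothing estimate of $\Lambda_0$ deteriorates with the number of covariates, and for time-dependent covariates it would have to smooth over entire paths.

The next result shows that local maxima can persist in arbitrarily large samples, and that the Cox starting value does not protect against them.

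\begin{proposition}\label{prop:trap}
There is an AFT model with one binary covariate, a smooth $g_0$ and a coefficient $\beta_0>0$ that has the following property. Take a spline sieve with sufficiently large fixed bounds, with $p\to\infty$ and $p\log n/n\to0$. Let $pl_n(\beta)=\max_g l_n(\beta,g)$. With probability tending to one, the partial likelihood estimate $\hat\beta_{\rm Cox}$ lies in $(2\beta_0,4\beta_0)$, and
\[
pl_n(\hat\beta_{\rm Cox})>\max\{pl_n(2\beta_0),\,pl_n(4\beta_0)\}+1/4 .
\]
Hence $l_n$ has a local maximizer with $\beta\in(2\beta_0,4\beta_0)$, and no continuous ascent of $pl_n$ from $\hat\beta_{\rm Cox}$ leaves this interval.
\end{proposition}

\section{Discounted Likelihood Estimation}\label{s:est}

For $\kappa\ge0$, define the discounted log-likelihood
\begin{equation}\label{dlik}
l_{n,\kappa}(\theta)=\Pn\int e^{-\kappa t}(\psi_\theta\,dN-\lambda_\theta\,dt),
\end{equation}
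so that $l_{n,0}=l_n$. Given the data, (\ref{dlik}) is the expected log-likelihood after every subject has been censored again at an independent exponential time with rate $\kappa$. Discounting therefore introduces no bias under a correct model.

The derivative of $\psi_\theta$ in a direction $h$ is the solution $D_\theta h$ of the sensitivity equation
\begin{equation}\label{sens}
D_\theta h(t)=h(\Lambda_\theta)(t)+\theta_u(\Lambda_\theta)(t)\int_0^t\lambda_\theta\,D_\theta h\,ds .
\end{equation}
Accordingly, the directional derivative of (\ref{dlik}) is
\[
\dot l_{n,\kappa}(\theta)[h]=\Pn\int e^{-\kappa t}D_\theta h\,(dN-\lambda_\theta\,dt).
\]
A point $\theta$ of a convex sieve $\Theta_n$ is \emph{$\varepsilon$-stationary} for $l_{n,\kappa}$ if
\begin{equation}\label{stat}
\max_{\vt\in\Theta_n}\dot l_{n,\kappa}(\theta)[\vt-\theta]\le\varepsilon .
\end{equation}
Every local maximizer, including one on the boundary, is $0$-stationary, as is every point with zero gradient. The proposed procedure has two stages:
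\begin{enumerate}
\item starting anywhere in $\Theta_n$, increase $l_{n,\kappa}$ until a $(1/n)$-stationary point $\tilde\theta_n$ is reached;
\item starting at $\tilde\theta_n$, increase $l_n$ until a $(1/n)$-stationary point $\hat\theta_n$ is reached.
\end{enumerate}
Any ascent method may be used. To count iterations, we use the Frank--Wolfe method, which takes a short step from $\theta$ toward the maximizer in (\ref{stat}); see \citet{lacoste2016}. One iteration solves (\ref{ode}) and $p$ sensitivity equations for each subject, and then maximizes a linear function over $\Theta_n$. For a spline sieve this is a linear program. Subjects can be processed in parallel.

The reason for discounting can be seen in (\ref{sens}). The first term is the derivative we would have if the cumulative hazard were an observed covariate, in which case the likelihood would be concave. The second term depends only on the past. Under the weight $e^{-\kappa t}$, integration over the past has operator norm at most $2/\kappa$. For large $\kappa$, the first term therefore dominates throughout the parameter space.

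\section{Theoretical Properties}\label{s:theory}

In this section, we give the finite-sample guarantee, then efficiency, and then the computational lower bound. We assume the following conditions, where $B>0$ and $L,H\ge1$.
\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*)]
\item\label{c1} $\Theta_n$ is a compact convex subset of a $p$-dimensional affine space of measurable functions $\theta(t,u,x)$, defined for $t\in[0,\tau]$ and $u\in[0,\tau e^B]$.
\item\label{c2} Each $\theta\in\Theta_n$ satisfies $|\theta|\le B$ and $|\theta_u|\le L$, and $\theta_u$ is $H$-Lipschitz in $u$.
\item\label{c3} The true hazard satisfies $|\log\lambda_0|\le B$.
\end{enumerate}
Conditions \ref{c1} and \ref{c2} describe the sieve chosen by the analyst. Condition \ref{c3} is the only restriction on the data, and $\lambda_0$ need not follow an ODE. Define
\[
\kappa_0=10(1+B)e^BL,\qquad a_n=\min_{\theta\in\Theta_n}\|\lambda_\theta-\lambda_0\|,\qquad s_n^2=\frac{p\{L+\log(nH)\}}{n}.
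\]

\begin{theorem}[No spurious stationary points]\label{thm:main}
Suppose \ref{c1}--\ref{c3} hold and $\kappa\ge\kappa_0$. There is a constant $C$, depending only on $B$ and $\tau$, such that the following hold with probability at least $1-2/n$.
\begin{enumerate}[label=(\alph*)]
\item For every $\varepsilon\ge0$, every $\varepsilon$-stationary point $\theta$ of $l_{n,\kappa}$ satisfies
\[
\|\lambda_\theta-\lambda_0\|^2\le Ce^{\kappa\tau}(a_n^2+s_n^2+\varepsilon).
\]
\item If $\theta,\vt\in\Theta_n$ and $l_n(\vt)\ge l_n(\theta)$, then $\|\lambda_\vt-\lambda_0\|^2\le C(\|\lambda_\theta-\lambda_0\|^2+s_n^2)$.
\item From every starting value, the two-stage procedure stops after at most $He^{CL}n^2$ Frank--Wolfe iterations, and $\|\lambda_{\hat\theta_n}-\lambda_0\|^2\le Ce^{\kappa\tau}(a_n^2+s_n^2)$.
\end{enumerate}
\end{theorem}

For example, suppose (\ref{class}) holds with bounded covariates and functions of H\"older smoothness $s\ge2$. A spline sieve has fixed $B,L,H$, and $a_n=O(p^{-s})$ by Lemma~\ref{lem:sens}. With $\kappa=\kappa_0$ and $p\asymp(n/\log n)^{1/(2s+1)}$, we obtain
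\[
\|\lambda_{\hat\theta_n}-\lambda_0\|=O_p\{(\log n/n)^{s/(2s+1)}\}.
\]
Up to the logarithm, this is the minimax rate for a single hazard function without covariates. The covariates may be discrete, collinear or time-dependent, and $\beta$ may be zero.

\begin{remark}\label{rm:kappa}
The value $\kappa_0$ is conservative. One can run the procedure for several discounts between $0$ and $\kappa_0$ and keep the fit with the largest $l_n$. By part (b), its squared error is at most $C$ times that of the best candidate, plus $Cs_n^2$. This comparison has no exponential factor, and the candidates may include the output of the algorithm of \citet{tang2023}.
\end{remark}

We next consider inference. Fix $B,L,H$ and $\kappa\ge\kappa_0$, and suppose that $\lambda_0=\lambda_{\theta_0}$ for a $\theta_0$ obeying the bounds in \ref{c2}. Let the full model be $\theta_0+\mc H\supset\Theta_n$, where $\mc H$ is a linear space of bounded functions whose $u$-derivatives are bounded and Lipschitz in $u$. The scalar parameter of interest is $\beta(\theta_0+h)=\beta_0+\dot\beta(h)$, with $\dot\beta$ linear. Vector parameters are treated coordinatewise. Write $D_0=D_{\theta_0}$, $dM=dN-\lambda_0\,dt$ on $[0,Y]$, and $\langle y,z\rangle=P\int yz\lambda_0\,dt$.
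\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*),start=4]
\item\label{c4} For some $C$, $|\dot\beta(h)|\le C\|h(\Lambda_0)\|$ for all $h\in\mc H$.
\end{enumerate}
We will see that $\|D_0h\|\asymp\|h(\Lambda_0)\|$. So \ref{c4} gives a unique $\xi$ in the closure of $D_0\mc H$ with $\dot\beta(h)=\langle\xi,D_0h\rangle$ for all $h\in\mc H$.
\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*),start=5]
\item\label{c5} For some $C$ and $\nu\in(0,1]$, $\|h_u(\Lambda_0)\|\le C\|h(\Lambda_0)\|^\nu$ for all $n$ and $h\in\Theta_n-\theta_0$.
\item\label{c6} There are $c>0$, $\theta_n\in\Theta_n$, $v_n\in\mc H$ and $r_n\ge(p\log n/n)^{1/2}$ such that $\theta_n\pm cv_n\in\Theta_n$,
\[
\|\lambda_{\theta_n}-\lambda_0\|\le r_n,\qquad\text{and}\qquad r_n^{1+\nu}+r_n\|D_0v_n-\xi\|=o(n^{-1/2}).
\]
\end{enumerate}
Condition \ref{c4} says exactly that the information for $\beta$ is positive. It is the same condition as in a hazard regression with $\Lambda_0$ observed. Condition \ref{c5} is an interpolation inequality. Condition \ref{c6} asks that the sieve approximate both the truth and the least favorable direction, as in \citet{shen1997}.

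\begin{theorem}[Efficiency of the computed estimator]\label{thm:eff}
Under \ref{c1}--\ref{c6}, every output of the two-stage procedure satisfies
\[
\sqrt n\{\beta(\hat\theta_n)-\beta_0\}=\sqrt n\,\Pn\int\xi\,dM+o_p(1)\to_d N(0,\langle\xi,\xi\rangle).
\]
When the covariate and censoring mechanisms are non-informative about $\theta$, the variance $\langle\xi,\xi\rangle$ is the semi-parametric efficiency bound.
\end{theorem}

\begin{corollary}\label{cor}
Consider (\ref{class}) with bounded, possibly time-dependent covariates. Normalize it by $\gamma(t^*)=0$ at a fixed $t^*$ and, if needed, by fixing one coefficient. Write the directions in $\mc H$ as $h=x^Tb+v_0(t)+z^T\boldsymbol v(t)+w(u)$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $|b|+\|w(\Lambda_0)\|\le C\|h(\Lambda_0)\|$ for all $h\in\mc H$;
\item for each free coordinate of $\beta$, $\xi=D_0v^*$ for some $v^*\in\mc H$;
\item the component functions of $\theta_0$ and of each $v^*$ have two bounded derivatives.
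\end{enumerate}
Then the conclusion of Theorem~\ref{thm:eff} holds for the regression coefficients, using a cubic spline sieve with $p\asymp n^{1/5}$ and sufficiently large bounds.
\end{corollary}

Assumptions (i) and (ii) correspond to the non-collinearity and least favorable direction conditions (C5$'$)--(C8$'$) of \citet{tang2023}. Their theorem concerns the global maximizer, for time-independent covariates with a density and for $g_0$ of smoothness at least three.

We now turn to the dependence on $L$. By Theorem~\ref{thm:main}(b), the global MLE has squared error at most $C(a_n^2+s_n^2)$, which is linear in $L$. The bound for the computed estimator is larger by a factor $e^{O(L)}$. To show that this gap is intrinsic, we use the \emph{learning parity with noise} (LPN) assumption \citep{blum1994}. Let $w$ be uniform on $\{0,1\}^p$. An LPN sample consists of independent pairs $(x,y)$, where $x$ is uniform on $\{0,1\}^p$ and $y$ is $(-1)^{w^Tx}$ with its sign flipped with probability $1/4$. The assumption is that no randomized algorithm running in time polynomial in $p$ distinguishes such a sample from one with independent uniform signs, with advantage at least $1/2$ for all large $p$. The classical algorithm of \citet{blum2003} takes time $2^{O(p/\log p)}$.

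\begin{theorem}[Computational lower bound]\label{thm:hard}
Fix a rational $c\in(0,1/2]$. For all large $n$, there is an explicit model $\Theta_n$ satisfying \ref{c1} and \ref{c2} with
\[
\tau=4,\qquad B=1,\qquad L=2c\log n,\qquad H=n,\qquad p=\lfloor n^{c/5}\rfloor,
\]
for which the following holds. Let $X$ be time-independent and uniform on $\{0,1\}^p$, with no censoring before $\tau$. Under the LPN assumption, no estimator $\hat\lambda(t,x)$ that can be computed and evaluated in time polynomial in $n$ satisfies
\[
\inf_{\theta_0\in\Theta_n}{\Pr}_{\theta_0}\Big(\|\hat\lambda-\lambda_{\theta_0}\|^2\le e^{L/2}\,\frac pn\Big)\ge\frac23
\]
for all large $n$. In contrast, the global MLE has squared error at most $Cp\log n/n$ with probability at least $1-2/n$.
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:hard} locate the threshold. Consider correctly specified models with $B$ and $\tau$ fixed and with $p$ and $H$ polynomial in $n$. If $L=o(\log n)$, the squared error $p\,n^{-1+o(1)}$ is attained in polynomially many iterations. If $L$ is any small multiple of $\log n$, the MLE still attains this error, but under LPN no polynomial-time estimator does so in general.

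Our last result dispenses with convexity and with the logarithmic link. It applies, for instance, to additive hazards models and to neural network vector fields. Let $\mc F$ be any class of functions $f(t,u,x)$, and let $\mc F_K$ consist of its members that are $K$-Lipschitz in $u$. Assume only that $0\le\lambda_0\le\bar\lambda$. Suppose we have a method for ordinary hazard regression, in which the second argument of $f$ is an \emph{observed} predictable covariate $U(t)\in[0,\tau\bar\lambda]$. From $m$ subjects it returns $\hat f$ with values in $[0,\bar\lambda]$ such that, for every distribution of the data with hazard at most $\bar\lambda$,
\begin{equation}\label{oracle}
E\|\hat f(U)-\lambda_0\|^2\le A\inf_{f\in\mc F}\|f(U)-\lambda_0\|^2+R(m),
\end{equation}
where $mR(m)$ is nondecreasing.

\begin{theorem}[A general reduction to hazard regression]\label{thm:red}
For each $K>0$, $\lfloor\log_2n\rfloor$ calls to such a method produce a hazard estimate $\hat\lambda$ with
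\[
E\|\hat\lambda-\lambda_0\|^2\le e^{6K\tau\sqrt A}\Big\{3A\inf_{f\in\mc F_K}\|f(\Lambda_0)-\lambda_0\|^2+8R(n)+\frac{4\tau\bar\lambda^2}{n^2}\Big\}.
\]
\end{theorem}

Up to constants, this is the bound that (\ref{oracle}) would give if each subject's true cumulative hazard were recorded in the data. The estimate is a composition of the fitted functions, and need not be the solution of a single ODE.

\section{Discussion}\label{s:disc}

We have shown that the generality of the ODE framework is compatible with guaranteed computation, and we have identified the regime in which this ends.

Several ideas used here come from other areas. Exponential weights that turn a Volterra operator into a contraction go back to \citet{bielecki1956}. Carleman weights are used in inverse problems for partial differential equations to obtain convex objectives \citep{klibanov1997} and globally convergent iterations \citep{baudouin2013}. Weights favoring early times are also used to train physics-informed networks \citep{wang2024}. \citet{hardt2018} prove an inequality similar in form to our Lemma~\ref{lem:key} for a class of linear dynamical systems, and \citet{loh2015} give statistical guarantees for all stationary points of certain nonconvex problems. Noisy parity was used to prove hardness for sequential models by \citet{kearns1994}. Our construction adds a way of hiding the computation in the cumulative hazard, at a scale too small to be detected from events, before the ODE amplifies its result.

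There are limitations. The constants in Theorem~\ref{thm:main}(a) are large for realistic $B$ and $L$, and we report no numerical study, so the practical value of Remark~\ref{rm:kappa} remains to be assessed. Efficiency requires conditions on the information and the least favorable direction, as in earlier work. Theorem~\ref{thm:hard} is conditional on LPN, and its models lie outside (\ref{class}). Whether the special structure of (\ref{class}) permits polynomial dependence on $L$ is open.

\newpage
\begin{center}\textbf{\Large Supplemental Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{a:lem} contains three lemmas. The remaining sections prove Theorems~\ref{thm:main}--\ref{thm:red}, Corollary~\ref{cor} and Proposition~\ref{prop:trap}.

\section{Notation and Lemmas}\label{a:lem}

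Unless stated otherwise, $C$ depends only on $B$ and $\tau$, and $\Gamma$ denotes a quantity of the form $He^{CL}$. Both may change from line to line. Put $K=e^BL$ and $\|h\|_*=\|h\|_\infty+\|h_u\|_\infty$. Let $\Theta$ be the convex set of all functions obeying the bounds in \ref{c2}. For $\theta\in\Theta$, the field $e^\theta$ is bounded by $e^B$ and is $K$-Lipschitz in $u$, so (\ref{ode}) has a unique absolutely continuous solution. For one subject, define
\[
Jy(t)=\int_0^t|y(s)|\,ds,\qquad |y|_\kappa^2=\int e^{-\kappa t}y(t)^2\,dt,
\]
and let $\|y\|_\kappa^2=P|y|_\kappa^2$. Then $\|y\|_\kappa^2\le\|y\|^2\le e^{\kappa\tau}\|y\|_\kappa^2$.

The function $e^{-\kappa t/2}Jy(t)$ is the convolution of $e^{-\kappa t/2}$ with $e^{-\kappa t/2}|y(t)|$. By Young's inequality,
\begin{equation}\label{young}
|Jy|_\kappa\le(2/\kappa)\,|y|_\kappa
\end{equation}
for every value of $Y$. We use Gronwall's inequality in the form
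\begin{equation}\label{gron}
|y|\le z+KJy\quad\Longrightarrow\quad|y(t)|\le z(t)+K\int_0^te^{K(t-s)}z(s)\,ds .
\end{equation}
In particular, the supremum, $L_1$ and $L_2$ norms of $y$ on $[0,Y]$ are at most $e^{K\tau}$ times those of $z$. Finally, $(\int y\,dN)^2=\int y^2dN$. So (\ref{comp}), \ref{c3} and the Cauchy--Schwarz inequality give
\begin{equation}\label{var}
P\Big(\int y\,dN+\int z\,dt\Big)^2\le C(\|y\|^2+\|z\|^2).
\end{equation}

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $\theta,\vt\in\Theta$ and $\|h\|_*<\infty$, and put $\delta=\lambda_\vt-\lambda_\theta$. On $[0,Y]$,
\begin{enumerate}[label=(\alph*)]
\item $|D_\theta h(t)|\le e^{Kt}\|h\|_\infty$ and $|\psi_\vt(t)-\psi_\theta(t)|\le e^{Kt}\|\vt-\theta\|_\infty$;
\item $\psi_{\theta+sh}=\psi_\theta+sD_\theta h+O(s^2)$ uniformly, as $s\to0$ with $\theta+sh\in\Theta$;
\item the difference $\rho=D_\vt h-D_\theta h$ satisfies
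\begin{equation}\label{diffD}
|\rho|\le\Gamma\|h\|_*\{J\delta+|(\vt-\theta)_u(\Lambda_\theta)|\}+KJ\rho ,
\end{equation}
and hence $|\rho|\le\Gamma\|h\|_*\|\vt-\theta\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{sens}), $|D_\theta h|\le\|h\|_\infty+KJD_\theta h$. Also,
\begin{equation}\label{diffpsi}
\psi_\vt-\psi_\theta=(\vt-\theta)(\Lambda_\theta)+\{\vt(\Lambda_\vt)-\vt(\Lambda_\theta)\},
\end{equation}
and the term in braces is bounded by $LJ\delta\le KJ(\psi_\vt-\psi_\theta)$. Part (a) follows from (\ref{gron}).

For (b), let $y=\psi_{\theta+sh}-\psi_\theta$, which is $O(s)$ by (a). Since $h$ and $\theta_u$ are Lipschitz in $u$,
\[
y=s\,h(\Lambda_\theta)+\theta_u(\Lambda_\theta)\int_0^t\lambda_\theta y+O(s^2).
\]
Subtract $s$ times (\ref{sens}) and apply (\ref{gron}).

For (c), subtracting the two sensitivity equations gives
\[
\rho=h(\Lambda_\vt)-h(\Lambda_\theta)+\{\vt_u(\Lambda_\vt)-\theta_u(\Lambda_\theta)\}\int_0^t\lambda_\vt D_\vt h+\theta_u(\Lambda_\theta)\int_0^t(\delta\,D_\vt h+\lambda_\theta\rho).
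\]
The factor in braces is bounded by $HJ\delta+|(\vt-\theta)_u(\Lambda_\theta)|$. Together with (a), this proves (\ref{diffD}). The last claim follows from (a) and (\ref{gron}).
\end{proof}

The next lemma is the central step. It holds separately for every covariate path and every follow-up time, and $\theta$ and $\vt$ need not be close.

\begin{lemma}[Discounted monotonicity]\label{lem:key}
Let $\theta,\vt\in\Theta$, $\delta=\lambda_\vt-\lambda_\theta$ and $D=D_\theta(\vt-\theta)$. If $\kappa\ge\kappa_0$, then
\[
\int e^{-\kappa t}D\,\delta\,dt\ge\tfrac12e^{-B}|\delta|_\kappa^2\qquad\text{and}\qquad|D|_\kappa\le2e^B|\delta|_\kappa .
\]
\end{lemma}

\begin{proof}
Let $y=\psi_\vt-\psi_\theta$. By the mean value theorem, $y\delta\ge e^{-B}\delta^2$ and $|y|\le e^B|\delta|$. Moreover, $\delta=\lambda_\theta(e^y-1)$ and $0<y/(e^y-1)\le1+|y|$, so that $|\lambda_\theta y|\le(1+2B)|\delta|$.

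Put $\rho=D-y$. The term $(\vt-\theta)(\Lambda_\theta)$ occurs in both (\ref{sens}) and (\ref{diffpsi}) and cancels, leaving
\[
\rho=\theta_u(\Lambda_\theta)\int_0^t\lambda_\theta(y+\rho)-\{\vt(\Lambda_\vt)-\vt(\Lambda_\theta)\}.
\]
Hence $|\rho|\le2(1+B)LJ\delta+KJ\rho$. Since $\kappa-2K\ge8(1+B)K$, inequality (\ref{young}) gives
\[
|\rho|_\kappa\le\frac{4(1+B)L}{\kappa-2K}\,|\delta|_\kappa\le\tfrac12e^{-B}|\delta|_\kappa .
\]
Therefore $\int e^{-\kappa t}D\delta\,dt\ge e^{-B}|\delta|_\kappa^2-|\rho|_\kappa|\delta|_\kappa\ge\frac12e^{-B}|\delta|_\kappa^2$. Also $|D|_\kappa\le|y|_\kappa+|\rho|_\kappa\le2e^B|\delta|_\kappa$.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:emp}
Let $m_\theta$, $\theta\in\Theta_n$, be random variables attached to one subject, with $|m_\theta|\le G$ and $|m_\theta-m_\vt|\le\Gamma\|\theta-\vt\|_*$. With probability at least $1-1/n$, for all $\theta\in\Theta_n$,
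\[
|(\Pn-P)m_\theta|\le C\{s_n(Pm_\theta^2)^{1/2}+(1+G)s_n^2\}.
\]
\end{lemma}

\begin{proof}
The set $\Theta_n$ has dimension at most $p$ and $\|\cdot\|_*$-diameter at most $2(B+L)$. By comparison of volumes, it has a $1/(n\Gamma)$-net with at most $\{1+4(B+L)n\Gamma\}^p\le\exp(Cns_n^2)$ points. Bernstein's inequality and a union bound prove the claim on the net. Moving to the nearest net point changes $(\Pn-P)m_\theta$ by at most $2/n$ and $(Pm_\theta^2)^{1/2}$ by at most $1/n$. These errors are absorbed because $s_n^2\ge1/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Let $\theta^*$ attain $a_n$. For $\theta\in\Theta_n$, put $D=D_\theta(\theta^*-\theta)$, $d_\theta=\|\lambda_{\theta^*}-\lambda_\theta\|_\kappa$ and
\[
m_\theta=\int e^{-\kappa t}D\,(dN-\lambda_\theta\,dt),
\]
so that $\Pn m_\theta=\dot l_{n,\kappa}(\theta)[\theta^*-\theta]$. By (\ref{comp}) and Lemma~\ref{lem:key},
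\[
Pm_\theta=P\int e^{-\kappa t}D(\lambda_{\theta^*}-\lambda_\theta)\,dt+P\int e^{-\kappa t}D(\lambda_0-\lambda_{\theta^*})\,dt\ge\tfrac12e^{-B}d_\theta^2-2e^Bd_\theta a_n .
\]
By (\ref{var}) and Lemma~\ref{lem:key}, $Pm_\theta^2\le C\|D\|_\kappa^2\le Cd_\theta^2$. Since $\kappa\ge K$, Lemma~\ref{lem:sens}(a) gives $e^{-\kappa t}|D|\le2B$, and so $|m_\theta|\le C$. The identity
\[
D_\vt(\theta^*-\vt)-D_\theta(\theta^*-\theta)=D_\vt(\theta-\vt)+(D_\vt-D_\theta)(\theta^*-\theta)
\]
and Lemma~\ref{lem:sens} show that $m_\theta$ is $\Gamma$-Lipschitz in $\theta$. On the event of Lemma~\ref{lem:emp}, every $\varepsilon$-stationary point therefore satisfies
\[
\varepsilon\ge\Pn m_\theta\ge\tfrac12e^{-B}d_\theta^2-Cd_\theta(a_n+s_n)-Cs_n^2 .
\]
It follows that $d_\theta^2\le C(a_n^2+s_n^2+\varepsilon)$. This proves (a), because $\|\lambda_\theta-\lambda_0\|\le e^{\kappa\tau/2}d_\theta+a_n$.

\medskip\noindent\emph{Part (b).} Now let $y=\psi_\theta-\log\lambda_0\in[-2B,2B]$ and $m_\theta=\int(\lambda_\theta-\lambda_0)\,dt-\int y\,dN$. Then
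\begin{equation}\label{kl}
Pm_\theta=P\int\lambda_0(e^y-1-y)\,dt\asymp\|\lambda_\theta-\lambda_0\|^2,
\end{equation}
with constants depending only on $B$. Also $Pm_\theta^2\le C\|\lambda_\theta-\lambda_0\|^2$, $|m_\theta|\le C$, and $m_\theta$ is $\Gamma$-Lipschitz. By Lemma~\ref{lem:emp}, with probability at least $1-1/n$, for all $\theta\in\Theta_n$,
\[
C^{-1}\|\lambda_\theta-\lambda_0\|^2-Cs_n^2\le\Pn m_\theta\le C\|\lambda_\theta-\lambda_0\|^2+Cs_n^2 .
\]
Part (b) follows, since $l_n(\vt)\ge l_n(\theta)$ is equivalent to $\Pn m_\vt\le\Pn m_\theta$.

\medskip\noindent\emph{Part (c).} The error bound follows from (a) applied to $\tilde\theta_n$, and then from (b), since $l_n(\hat\theta_n)\ge l_n(\tilde\theta_n)$. To count iterations, let $l$ be the objective of either stage and put $\varphi(s)=l\{\theta+s(\vt-\theta)\}$. By Lemma~\ref{lem:sens}, $|\varphi'(s)-\varphi'(0)|\le\Gamma s$ on $[0,1]$. If $\theta$ is not $(1/n)$-stationary, the maximizer $\vt$ in (\ref{stat}) has $\varphi'(0)>1/n$. The step $s=1/(n\Gamma)$ then increases $l$ by at least $1/(2n^2\Gamma)$. As $|l|\le B+\tau e^B$, there are at most $C\Gamma n^2$ such steps. Numerical errors of at most $1/(4n)$ in the directional derivatives affect only the constants. \qed

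\section{Proofs of Theorem~\ref{thm:eff} and Corollary~\ref{cor}}

In this section, constants may depend on any fixed quantity, but not on $n$. By (\ref{sens}), $|D_0h-h(\Lambda_0)|\le KJD_0h$. Together with (\ref{gron}), this gives $\|D_0h\|\asymp\|h(\Lambda_0)\|$. The existence of $\xi$ then follows from \ref{c4} and the Riesz representation theorem.

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We have $s_n\le Cr_n$ and $r_n\to0$. By Theorem~\ref{thm:main}, with probability tending to one, $\hat\theta_n$ belongs to
\[
\mc N_n=\{\theta\in\Theta_n:\|\lambda_\theta-\lambda_0\|\le Cr_n\}.
\]
For $\theta\in\mc N_n$, write $h=\theta-\theta_0$ and $\delta=\lambda_\theta-\lambda_0$. All bounds below are uniform over $\mc N_n$. By (\ref{diffpsi}), $|h(\Lambda_0)|\le e^B|\delta|+LJ\delta$. Using \ref{c5}, we get
\begin{equation}\label{rates}
\|h(\Lambda_0)\|+\|D_0h\|\le Cr_n,\qquad\|h_u(\Lambda_0)\|\le Cr_n^\nu .
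\end{equation}
Also $\|v_n\|_*\le C$, because $\theta_n\pm cv_n\in\Theta_n$. Write $\dot l_n=\dot l_{n,0}$.

\medskip\noindent\emph{Step 1: the score equation.} By Lemma~\ref{lem:key}, $\|D_\theta(\theta_n-\theta)\|\le C\|\lambda_{\theta_n}-\lambda_\theta\|\le Cr_n$. So $\int D_\theta(\theta_n-\theta)(dN-\lambda_\theta\,dt)$ has mean $O(r_n^2)$ and second moment $O(r_n^2)$. By Lemma~\ref{lem:emp}, $\dot l_n(\hat\theta_n)[\theta_n-\hat\theta_n]=O_p(r_n^2)$. Taking $\vt=\theta_n\pm cv_n$ in (\ref{stat}) yields
\begin{equation}\label{score}
c\,|\dot l_n(\hat\theta_n)[v_n]|\le1/n-\dot l_n(\hat\theta_n)[\theta_n-\hat\theta_n]=O_p(r_n^2).
\end{equation}
This step does not require $\hat\theta_n$ to be an interior point.

\medskip\noindent\emph{Step 2: the empirical process.} By (\ref{diffD}), (\ref{gron}) and (\ref{rates}), $\|D_\theta v_n-D_0v_n\|\le Cr_n^\nu$. Consider
\[
m_\theta=\int D_\theta v_n\,(dN-\lambda_\theta\,dt)-\int D_0v_n\,dM=\int(D_\theta v_n-D_0v_n)\,dM-\int\delta\,D_\theta v_n\,dt .
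\]
It is bounded and Lipschitz in $\theta$. Moreover, $Pm_\theta^2\le Cr_n^{2\nu}$ and $Pm_\theta=-P\int\delta\,D_0v_n\,dt+O(r_n^{1+\nu})$. Lemma~\ref{lem:emp} gives
\begin{equation}\label{expand}
\dot l_n(\theta)[v_n]=\Pn\int D_0v_n\,dM-P\int\delta\,D_0v_n\,dt+O_p(r_n^{1+\nu}).
\end{equation}

\medskip\noindent\emph{Step 3: linearization.} By (\ref{diffpsi}) and Taylor's formula,
\[
\psi_\theta-\psi_{\theta_0}=h(\Lambda_0)+\{(\theta_0)_u+h_u\}(\Lambda_0)\int_0^t\delta+O\{(J\delta)^2\},
\]
and $\delta=\lambda_0(\psi_\theta-\psi_{\theta_0})+O(\delta^2)$. Comparing with (\ref{sens}), we see that $\rho=\delta-\lambda_0D_0h$ satisfies
\[
|\rho|\le C\{\delta^2+(J\delta)^2+|h_u(\Lambda_0)|\,J\delta\}+KJ\rho .
\]
By (\ref{gron}), (\ref{rates}) and the Cauchy--Schwarz inequality, $P\int|\rho|\,dt\le Cr_n^{1+\nu}$. Since $D_0v_n$ is bounded,
\begin{equation}\label{lin}
P\int\delta\,D_0v_n\,dt=\langle D_0v_n,D_0h\rangle+O(r_n^{1+\nu})=\dot\beta(h)+O(r_n^{1+\nu}+r_n\|D_0v_n-\xi\|).
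\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Combining (\ref{score})--(\ref{lin}) with \ref{c6}, we obtain
\[
\beta(\hat\theta_n)-\beta_0=\Pn\int D_0v_n\,dM+o_p(n^{-1/2}).
\]
Because $r_n\ge n^{-1/2}$, condition \ref{c6} implies $\|D_0v_n-\xi\|\to0$. The martingale isometry $P(\int y\,dM)^2=\langle y,y\rangle$ then allows us to replace $D_0v_n$ by $\xi$, and the central limit theorem applies.

Finally, by Lemma~\ref{lem:sens}(b) with enlarged bounds, the submodel $\theta_0+sh$ has score $\int D_0h\,dM$. The variable $\int\xi\,dM$ lies in the closure of these scores, and its covariance with $\int D_0h\,dM$ is $\dot\beta(h)$. It is orthogonal to the scores of non-informative covariate and censoring mechanisms. Hence it is the efficient influence function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assumption (i) gives \ref{c4}. To verify \ref{c5}, let $\pi(u)=\Pr\{\Lambda_0(Y)>u\}$. A change of variables gives $\|w(\Lambda_0)\|^2\asymp\int w(u)^2\pi(u)\,du$. The function $\pi$ is nonincreasing. As $Y>0$, there is $d_0>0$ with $\pi(2d_0)\ge1/2$. For $h\in\Theta_n-\theta_0$, the derivative $h_u=w'$ is $2H$-Lipschitz. Thus, for $0<d\le d_0$,
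\[
|w'(u)|\le\{|w(u)|+|w(\tilde u)|\}/d+Hd,
\]
where $\tilde u=u-d$ if $u\ge d$, and $\tilde u=u+d$ otherwise. In both cases $\pi(u)\le2\pi(\tilde u)$. Squaring, integrating and using (i), we find
\[
\|w'(\Lambda_0)\|\le C\{\|h(\Lambda_0)\|/d+d\}.
\]
Since $\|h(\Lambda_0)\|$ is bounded, minimizing over $d\le d_0$ gives \ref{c5} with $\nu=1/2$.

Extend the functions of $u$ in $\theta_0$ and $v^*$ to the half-line, keeping them and their first two derivatives bounded. Let $\theta_n$ and $v_n$ be the cubic spline quasi-interpolants of $\theta_0$ and $v^*$, with a constant subtracted to restore the normalization at $t^*$. Their uniform errors are $O(p^{-2})$, and their coefficients and first two divided differences are bounded. Hence $\theta_n\pm v_n\in\Theta_n$ when the sieve bounds are large enough. By Lemma~\ref{lem:sens}(a), both $\|\lambda_{\theta_n}-\lambda_0\|$ and $\|D_0v_n-\xi\|$ are $O(n^{-2/5})$. So \ref{c6} holds with $r_n\asymp n^{-2/5}(\log n)^{1/2}$.
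\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

\emph{The model.} Let $\ell=c\log n$, $\mu=1/(p^2\sqrt n)$ and $I_j=[(j-1)/p,\,j/p)$. Fix two piecewise polynomial functions $\chi$ and $\sigma$ with bounded Lipschitz derivatives, as follows. The function $\chi$ has period 2, satisfies $|\chi|\le1$, and equals $(-1)^k$ on $[k-1/4,k+1/4]$ for each integer $k$. The function $\sigma$ satisfies $|\sigma|\le1/2$ and $|\sigma'|\le1$, and is the identity on $[-1/4,1/4]$. For $w\in[0,1]^p$, define
\[
\theta_w(t,u,x)=\begin{cases}
w_jx_j\log(1+p\mu),&t\in I_j,\ 1\le j\le p,\\
\log[1+(\mu/4)\,\chi\{(u-t)/\mu\}],&t\in[1,2),\\
w_jx_j\log(1-p\mu),&t-2\in I_j,\ 1\le j\le p,\\
\log[1+\sigma\{\ell(u-t)\}],&t\in[3,4].
\end{cases}
\]
This is affine in $w$, so $\Theta_n=\{\theta_w\}$ satisfies \ref{c1}. For large $n$, $|\theta_w|\le1$ and $|(\theta_w)_u|\le2\ell=L$. The Lipschitz constant of $(\theta_w)_u$ is $O(\mu^{-1}+\ell^2)=o(n)$. Thus \ref{c2} holds, and the claim about the MLE follows from Theorem~\ref{thm:main}(b) with $\theta=\theta_0$.

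\medskip\noindent\emph{Its solution.} Let $w\in\{0,1\}^p$, $k=w^Tx$, $b=(-1)^k$ and $V(t)=\Lambda_{\theta_w}(t)-t$. The first period gives $V(1)=\mu k$. In the second, $V(t)=\mu k+b\mu(t-1)/4$ solves the ODE, because $V/\mu$ stays within $1/4$ of $k$. The third period subtracts $\mu k$, leaving $V(3)=b\mu/4$. In the fourth, $V(t)=b(\mu/4)e^{\ell(t-3)}$, because $\ell\mu e^\ell=\ell n^{c-1/2}/p^2\to0$. Consequently,
\[
|\lambda_{\theta_w}(t)-1|\le p\mu\quad(t<3),\qquad\lambda_{\theta_w}(t)=1+b\,a(t)\quad(t\ge3),
\]
where $a(t)=(\ell\mu/4)e^{\ell(t-3)}$ tends to zero uniformly on $[3,4]$. Since $p^5\le n^c=e^{L/2}$, for large $n$ we have
\begin{equation}\label{signal}
\int_3^4a^2\,dt=\frac{\ell\,(n^{2c}-1)}{32\,p^4n}\ge\frac{\ell}{64}\,e^{L/2}\,\frac pn .
\end{equation}

\medskip\noindent\emph{Generating survival data from an LPN sample.} For $b=\pm1$, let $Q_b$ be the law of $(Y,\Delta)$ when the hazard is $1$ on $[0,3)$ and $1+ba(t)$ on $[3,4]$. The likelihood ratio of $Q_1$ and $Q_{-1}$ tends to one uniformly. So for large $n$,
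\[
\tilde Q_y=(3Q_y-Q_{-y})/2,\qquad y=\pm1,
\]
are probability measures. They do not depend on $w$, and $\frac34\tilde Q_b+\frac14\tilde Q_{-b}=Q_b$.

Given an LPN instance of dimension $p$, take $n=\lceil p^{5/c}\rceil$, so that $\lfloor n^{c/5}\rfloor=p$. For each of $n$ pairs $(x,y)$, draw $(Y,\Delta)$ from $\tilde Q_y$. The distribution functions are elementary, so the polynomially many digits read by an estimator can be generated in polynomial time with negligible error. Given $x$ and $w$, the result has law $Q_b$ with $b=(-1)^{w^Tx}$. Its hazard differs from $\lambda_{\theta_w}$ by at most $p\mu$. By (\ref{kl}), the Kullback--Leibler divergence between the generated sample and a sample from $\theta_w$ is at most $Cnp^2\mu^2=C/p^2$. By Pinsker's inequality, their total variation distance tends to zero.

\medskip\noindent\emph{The distinguisher.} Suppose an estimator as in the theorem exists, and run it on the generated sample, within its polynomial time limit. With probability at least $2/3-o(1)$, its squared error is at most $e^{L/2}p/n$. For a new $x$, draw $t\in[3,4]$ with density proportional to $a(t)^2$, and predict the label to be $1$ if $\hat\lambda(t,x)>1$ and $-1$ otherwise. If the prediction differs from $(-1)^{w^Tx}$, then $|\hat\lambda(t,x)-\lambda_{\theta_w}(t)|\ge a(t)$. The hazard is at most 2, so $\Pr(Y\ge t\mid x)\ge e^{-8}$. By (\ref{signal}), the probability of such a prediction is at most
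\[
e^8\,\|\hat\lambda-\lambda_{\theta_w}\|^2\Big/\int_3^4a^2\,dt\le64e^8/\ell\to0 .
\]
Predict the labels of $p$ further pairs, and accept if at least $5p/8$ predictions are correct. For an LPN sample and an accurate $\hat\lambda$, each is correct with probability $3/4-o(1)$. So we accept with probability at least $2/3-o(1)$. For uniform labels, each is correct with probability $1/2$, and we accept with probability $o(1)$. This contradicts the LPN assumption. \qed

\section{Proof of Theorem~\ref{thm:red}}

Here $K$ is the constant in the statement. Let $\kappa=6K\sqrt A$, and censor each subject again at an independent exponential time with rate $\kappa$. This leaves the hazard unchanged and turns the norm in (\ref{oracle}) into $\|\cdot\|_\kappa$. Let $q=\lfloor\log_2n\rfloor$, and form disjoint blocks of sizes $m_k=2^{k-1}$, $k=1,\dots,q$. Start from $\hat\lambda^{(0)}=0$. At step $k$, apply the regression method to block $k$ with the covariate $U_k(t)=\int_0^t\hat\lambda^{(k-1)}$, obtain $\hat f_k$, and set $\hat\lambda^{(k)}=\hat f_k(U_k)$. Given the earlier blocks, $U_k$ is a known function of the covariate history, so (\ref{oracle}) applies conditionally.

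Fix $f\in\mc F_K$, and let $a=\|f(\Lambda_0)-\lambda_0\|$ and $e_k=E\|\hat\lambda^{(k)}-\lambda_0\|_\kappa^2$. By (\ref{young}),
\[
\|f(U_k)-\lambda_0\|_\kappa^2\le2a^2+2K^2\|U_k-\Lambda_0\|_\kappa^2\le2a^2+\frac{8K^2}{\kappa^2}\|\hat\lambda^{(k-1)}-\lambda_0\|_\kappa^2 .
\]
Since $8AK^2/\kappa^2\le1/4$, it follows that $e_k\le e_{k-1}/4+2Aa^2+R(m_k)$. Also $n<2^{q+1}$, so $R(m_k)\le(n/m_k)R(n)\le2^{q-k+2}R(n)$. Summing the recursion gives
\[
e_q\le4^{-q}\tau\bar\lambda^2+\tfrac83Aa^2+4R(n)\sum_{k=1}^q2^{k-q}\le\frac{4\tau\bar\lambda^2}{n^2}+3Aa^2+8R(n).
\]
Take $\hat\lambda=\hat\lambda^{(q)}$, multiply by $e^{\kappa\tau}$, and minimize over $f$. \qed

\section{Proof of Proposition~\ref{prop:trap}}

\emph{The model.} The function
\[
W_0(\beta)=\int_{1/2}^1\frac{ds}{1+e^\beta s}-\int_{1/2}^1\frac{e^\beta\,ds}{2s+e^\beta}+\int_0^{1/2}\frac{ds}{1+2e^\beta s}
\]
is continuous and strictly decreasing. It satisfies $W_0(0)=\frac32\log\frac43>0$ and $W_0(\infty)=-1/2$. Define $\beta_0>0$ by $W_0(3\beta_0)=0$. Let $\phi$ be a smooth density supported on $[-\beta_0/4,\beta_0/4]$. For a small $\omega>0$, let $\epsilon$ have density $\{\phi(\cdot)+\phi(\cdot-2\beta_0)\}/2$ with probability $1-\omega$, and be the logarithm of a standard exponential variable otherwise. Let $X$ be Bernoulli$(1/2)$ and independent of $\epsilon$. Set $\log T=-X\beta_0+\epsilon$, and censor at $\tau=e^{3\beta_0}$.

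The parameter $\theta=x\beta+g(u)$ states that $Te^{X\beta}$ has the cumulative hazard $G$ solving $G'=e^{g(G)}$, in both groups. Conversely, a law with hazard $G'$ corresponds to $g=\log G'\circ G^{-1}$. Let $F_s$ be the law of $\epsilon+s$. After exponentiation, each mixture $(F_0+F_s)/2$ has a smooth hazard that is bounded above and away from zero and has bounded derivatives. Its function $g$ can therefore be approximated uniformly by the sieve when the bounds are large enough. The case $s=0$ defines $g_0$.

\medskip\noindent\emph{The Cox estimate.} Let $S_x$ be the survival function of $T$ in group $x$. The partial likelihood estimate converges in probability to the root $\beta_\omega$ of its limiting score \citep{struthers1986}, which is proportional to
\[
W_\omega(\beta)=\int_0^\tau\frac{S_0\,(-dS_1)-e^\beta S_1\,(-dS_0)}{S_0+e^\beta S_1}.
\]
This function is strictly decreasing. At $\omega=0$, the values of $\log T$ fall in four disjoint intervals centered at $-\beta_0,0,\beta_0,2\beta_0$. They belong to groups $1,0,1,0$ in that order, and each carries half the mass of its group. The first three contribute the three terms of $W_0$, and the last contributes zero. By bounded convergence, $W_\omega\to W_0$ pointwise. Hence $\beta_\omega\to3\beta_0$ as $\omega\to0$.

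\medskip\noindent\emph{The barrier.} Let $\mc K(\beta,g)=E\{l_n(\beta_0,g_0)-l_n(\beta,g)\}$, which is the average over the two groups of the Kullback--Leibler divergence for the censored data. Put $s=\beta_\omega-\beta_0$, and let $g_1$ correspond to $Q=(F_0+F_s)/2$. Censoring cannot increase the divergence, so
\[
\mc K(\beta_\omega,g_1)\le\tfrac12\{{\rm KL}(F_0,Q)+{\rm KL}(F_s,Q)\}\le(\log2)\,{\rm TV}(F_0,F_s).
\]
The second inequality follows from joint convexity, after separating the common part of $F_0$ and $F_s$. As $\omega\to0$, we have $s\to2\beta_0$, so one of the two modes of $F_s$ aligns with one of $F_0$. The right side therefore tends to $\frac12\log2$.

Now let $\beta\in\{2\beta_0,4\beta_0\}$, let $g$ be arbitrary, and let $Q$ be the corresponding law of $\log T+X\beta$. Let $I$ be the set of points within $\beta_0/4$ of $\{0,2\beta_0\}$. The event $\{\log T+X\beta_0\in I\}$ is determined by the censored data. Its true probability in each group is some $\pi\ge1-\omega$. Under $(\beta,g)$, its probability in group $x$ is $q_x=Q\{I+x(\beta-\beta_0)\}$. These two sets are disjoint, so $q_0q_1\le1/4$. By the data processing inequality,
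\[
\mc K(\beta,g)\ge\frac\pi2\log\frac1{q_0q_1}+\pi\log\pi+(1-\pi)\log(1-\pi)\ge\log2-o(1)
\]
as $\omega\to0$, uniformly in $g$.

Since $\frac12\log2>0.3$, we can fix $\omega$ so that $\beta_\omega\in(2\beta_0,4\beta_0)$ and the last bound exceeds $\mc K(\beta_\omega,g_1)+0.3$. By Lemma~\ref{lem:emp}, $l_n-El_n\to0$ in probability, uniformly over the sieve. By Lemma~\ref{lem:sens}(a), $\mc K$ is continuous in the uniform norm. Evaluating $l_n$ at $\hat\beta_{\rm Cox}$ and at a spline approximation of $g_1$ proves the inequality for $pl_n$. The maximum of $l_n$ over the compact part of the sieve with $\beta\in[2\beta_0,4\beta_0]$ is then attained with $\beta$ in the open interval, and so it is a local maximum over the whole sieve. \qed

\end{document}
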